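# Deterministic Polynomial-Size Approximations of Chance-Constrained LMIs with Nearly Optimal Tightness at Inverse-Polynomial Risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an $m\times m$ linear matrix inequality (LMI) with $k$ independent Gaussian or sub-Gaussian perturbations, required to hold with probability $1-\epsilon$. For $N\ge\max\{mk,16\}$ we build, deterministically and in time polynomial in $N$ and $\ln(1/\epsilon)$, a safe semidefinite approximation of this constraint. When $1/N\le\epsilon\le\min\{1/m,1/4\}$, it contains the whole Gaussian feasible set at a perturbation level increased by a factor $(\ln\ln N)^{O(1)}$. The best earlier deterministic polynomial-size guarantee known to us is $O(\sqrt{\ln(m/\epsilon)})$. In the same range, size $N^{(\ln\ln N)^{O(1)}}$ gives a constant factor. The main ingredient is an explicit set of scenarios that reproduces the trace moments of Gaussian matrix series.

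## 1 The problem

Let $A_0(x),\dots,A_k(x)$ be symmetric $m\times m$ matrices depending affinely on a decision vector $x$. Given $\sigma>0$ and $0<\epsilon\le1/4$, consider the constraint

$$\mathrm{Prob}\Big\{A_0(x)+\sigma\sum_{i=1}^k\xi_iA_i(x)\succeq0\Big\}\ge1-\epsilon, \tag{1}$$

where

$$\xi_1,\dots,\xi_k\ \text{are independent},\qquad \mathbf E\xi_i=0,\qquad \mathbf E\exp\{\xi_i^2/4\}\le\sqrt2. \tag{2}$$

Write $\mathcal X[\sigma,\epsilon]$ for the feasible set of (1) when $\xi$ is standard Gaussian.

**Definition.** *A convex set $\mathcal Y$ is a $\kappa$-tight approximation of (1) if its points satisfy (1) for every distribution obeying (2), and $\mathcal Y\supset\mathcal X[\kappa\sigma,\epsilon]$.*

This implies tightness in the sense of Nemirovski [14, Definition 1], which also allows $\epsilon$ to be divided by $\kappa$.

The main result of [14], Proposition 1, imposes the LMI at polynomially many amplified random scenarios. With confidence $1-\delta$, it loses a factor of order $\sqrt{\ln(1/\epsilon)\ln(mk/\delta)}$ in $\sigma$. Other sampling schemes appear in [6, 8, 15], and polynomially many samples in $1/\epsilon$ reduce this loss. Such constructions are random, and their tightness concerns one fixed solution at a time. An example in [14] shows that the scenario set can miss much of $\mathcal X[\kappa\sigma,\epsilon]$.

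For general data, the best deterministic polynomial-size result we know is the "arrow" approximation of Ben-Tal and Nemirovski [4]. By matrix concentration [18, 19], it is $O(\sqrt{\ln(m/\epsilon)})$-tight. The inequalities of [2, 3] remove the logarithm for sufficiently noncommutative coefficients, and [21] derandomizes inequalities of this kind. They do not estimate the norm of an arbitrary Gaussian series from both sides.

## 2 The results

Throughout, $O(\cdot)$ hides absolute constants.

### 2.1 The main theorem

**Theorem 1.** *Let $N\ge\max\{mk,16\}$ and*

$$\kappa_*=\sqrt{\frac{\ln(m/\epsilon)}{\min\{\ln N,\ln(1/\epsilon)\}}}.$$

*A deterministic algorithm writes a system of LMIs in $A_0(x),\sigma A_1(x),\dots,\sigma A_k(x)$ and additional variables, whose projection on $x$ is a $\kappa$-tight approximation of (1). One can achieve:*

(i) *$\kappa=O(1)(\ln\ln N)^{33}\kappa_*$, in time polynomial in $N$ and $\ln(1/\epsilon)$;*

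(ii) *$\kappa=O(1)\kappa_*$, in time polynomial in $N^{(\ln\ln N)^{33}}$ and $\ln(1/\epsilon)$.*

*Conversely, if $k\ge m$ and $\epsilon\ge1/N$, no convex approximations, of any size, can guarantee a factor below $c\kappa_*$ for all instances. Here $c>0$ is absolute.*

For $1/N\le\epsilon\le1/m$ we have $\kappa_*\le\sqrt2$. Thus, when $m$, $k$ and $1/\epsilon$ are polynomially related, (i) replaces the factor $\sqrt{\ln m}$ of the arrow approximation, and the factor $\ln m$ of [14], by a power of $\ln\ln m$. For $\epsilon<1/N$, the gain over $\sqrt{\ln(m/\epsilon)}$ is still $(\ln N)^{1/2-o(1)}$, but we do not claim optimality there.

The constants are large and unoptimized, so the improvement is asymptotic. We leave open whether the factor in (ii) can be reached in the time of (i).

### 2.2 Explicit scenarios

Let $\|\cdot\|$ be the spectral norm and $\tau$ the trace divided by the order of the matrix. For a random symmetric matrix $Y$, put

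$$|Y|_q=(\mathbf E\,\tau|Y|^q)^{1/q},\qquad \|Y\|_{(q)}=(\mathbf E\|Y\|^q)^{1/q},\qquad v(Y)=\|\mathbf EY^2\|^{1/2}.$$

A *compression* of $Y$ is a matrix $V^TYV$, where $V$ is deterministic with orthonormal columns. Let $[Y]_q$ be the maximum of $|V^TYV|_q$ over all compressions. The letter $g$ denotes standard Gaussian variables.

**Theorem 2.** *Let $P$ exceed an absolute constant, let $a\le P$ be a power of 2, let $G=\{0,1\}^a$, and let $\bar q\le P$ be a positive even integer. In deterministic time $\exp\{O(P+\bar q\ln^{32}P)\}$ one can list rational vectors $\zeta^1,\dots,\zeta^S\in\mathbf R^G$, symmetric under change of sign, with the following property.*

*Take any symmetric matrices $B_y$, $y\in G$, of order at most $2^P$ and norm at most 1. Put $X=|G|^{-1/2}\sum_yg_yB_y$ and $Y=\sum_y\zeta_yB_y$, with $\zeta$ uniform on the list. Then $v(Y)\le1$, and for all even $q\le\bar q$,*

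$$\big|\,|Y|_q-|X|_q\,\big|\le O\big(|X|_q/\ln P+P^{-2}\big).$$

Matching all moments of degree $\bar q$ would cost $|G|^{O(\bar q)}$ scenarios. The generator of [1] addresses a different task, approximating the measure of regular positive spectrahedra, and has quasi-polynomial support.

### 2.3 The approximation

We use three standard facts about a symmetric Gaussian series $X=\sum_ig_iA_i$; see [13, 20].

- **Noncommutative Khintchine inequality.** $|X|_p\le\sqrt p\,v(X)$ for even $p$. Also $\|X\|_{(p)}\le e|X|_p$ when the order is at most $e^p$.
- **Hypercontractivity.** $\|X\|_{(q)}\le\sqrt{2q/p}\,\|X\|_{(p)}$ for $q\ge p\ge2$.
- **Concentration.** Let $v_*$ be the largest standard deviation of $\psi^TX\psi$ over unit vectors $\psi$. Then $\|X\|$ has variance at most $v_*^2$, and lies within $O(\sqrt p\,v_*)$ in $L_p$ of its mean and its median.

Two lemmas, proved in Section 3.1, connect compressions with the spectral norm and with LMIs.

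**Lemma 1.** *There is an absolute $C_1\ge1$ such that, for even $2\le\ell\le p$ and every symmetric Gaussian series $X$ of order at most $e^p$,*

$$\|X\|_{(p)}\le C_1\,(p/\ell)\,\big(v(X)+[X]_\ell\big).$$

**Lemma 2.** *Let $Y$ be a finitely supported random symmetric matrix with $v(Y)\le M$ and $[Y]_q\le1/2$, where $q$ is even. Then there is $D=D(Y)$ with $D\succeq0$, $D\succeq Y-3I$ and $\mathbf ED\preceq(3+2M)2^{-q/5}I$.*

Fix even $2\le\ell\le p$ with $\ln m\le p\le2\ln N$. Put $M=\lceil\sqrt{3p}\rceil$ and $u=\lceil16C_1p/\ell\rceil$. Let $q$ be the least multiple of 10 for which

$$\theta:=(3+2M)2^{-q/5}\le u^{-2\ell}/2.$$

Then $q\ge2\ell$, $q=O(p)$ and $q=O(\ell\ln p)$.

Choose $h_y\in\{\pm1\}^k$, $y\in G=\{0,1\}^a$, whose coordinates are 4-wise independent uniform signs for uniform $y$. Here $a=O(\ln N)$ is a power of 2. Put $A[y]=\sum_ih_{y,i}A_i$.

Take the scenarios of Theorem 2 with $\bar q=q$ and with $P$ a sufficiently large multiple of $\lceil\ln N\rceil$. For a sufficiently large absolute integer $t$, our system in the additional variables $B_y,D_s$ is

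$$\begin{array}{ll}
(a)&\sum_iA_iA_0^{-1}A_i\preceq A_0,\\[2pt]
(b)&-MA_0\preceq B_y\preceq MA_0,\qquad \sum_y(A[y]-B_y)A_0^{-1}(A[y]-B_y)\preceq p^{-1}|G|A_0,\\[2pt]
(c)&D_s\succeq0,\qquad D_s\succeq t^{-1}\sum_y\zeta^s_yB_y-3A_0,\qquad S^{-1}\sum_sD_s\preceq\theta A_0.
\end{array}\tag{3}$$

An inequality $\sum_iC_iA_0^{-1}C_i\preceq bA_0$ stands for the LMI with diagonal blocks $bA_0,A_0,\dots,A_0$ and with the $C_i$ in the first block row and column. Writing (3) takes time

$$\exp\{O(\ln N+\ell(\ln\ln N)^{33})\}. \tag{4}$$

If $A_0\succeq0$ and all $A_i$ vanish on $\ker A_0$, define

$$\gamma_p=\Big\|\sum_ig_iA_0^{-1/2}A_iA_0^{-1/2}\Big\|_{(p)},$$

with inverses taken on the range of $A_0$. Otherwise put $\gamma_p=\infty$.

**Proposition 1.** *If $\gamma_p\le1$, then (3) is solvable. If (3) is solvable, then $\gamma_p=O(p/\ell)$.*

*Proof.* Either hypothesis implies $A_0\succeq0$ and the kernel condition. After restriction to the range and a congruence, we may assume $A_0=I$. Put

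$$X=|G|^{-1/2}\sum_yg_yA[y],\qquad X_B=|G|^{-1/2}\sum_yg_yB_y,\qquad Y=\sum_y\zeta_yB_y.$$

The matrix $X$ has the law of $\sum_ig_iA_i$. Under (3.b), the Khintchine inequality gives $\|X-X_B\|_{(p)}\le e$. Theorem 2, applied to compressions of $B_y/M$, then gives

$$v(Y)\le M,\qquad [Y]_j\le2[X_B]_j+1,\qquad [X_B]_j\le2[Y]_j+1\qquad(j\le q\text{ even}). \tag{5}$$

Suppose $\gamma_p\le1$. Then (3.a) holds. Summing the inequalities $(A_iA_j-A_jA_i)(A_iA_j-A_jA_i)^T\succeq0$ gives

$$\sum_{i,j}A_iA_jA_iA_j\preceq\sum_{i,j}A_iA_j^2A_i\preceq I.$$

By 4-wise independence, $\mathbf E_yA[y]^4\preceq3I$. We truncate, in the spirit of [10]: let $B_y$ be $A[y]$ with the eigenvalues of modulus above $M$ replaced by zero. Then $(A[y]-B_y)^2\preceq A[y]^4/M^2$, so (3.b) holds.

Since $q=O(p)$, hypercontractivity and (5) give $[Y]_q=O(1)$. We fix $t$ so that this bound is at most $t/2$. Lemma 2, applied to $Y/t$, supplies (3.c).

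Now suppose (3) holds, and put $\mu=\|X_B\|_{(p)}$. Let $Y'$ be a compression of $Y/t$, and let $Z=(|Y'|-3I)_+$. By (3.c) and the symmetry of the scenarios, $|Z|_1\le2\theta\le u^{-2\ell}$. Hölder's inequality yields

$$|Z|_\ell\le|Z|_1^{1/(2\ell-1)}|Z|_{2\ell}^{1-1/(2\ell-1)}\le(1+|Y'|_{2\ell})/u.$$

Hence $[Y]_\ell\le4t+[Y]_{2\ell}/u\le4t+(4\mu+1)/u$, by (5) and hypercontractivity. Also $v(X_B)\le2$. Lemma 1 and (5) give

$$\mu\le C_1(p/\ell)\big(3+8t+(8\mu+2)/u\big)\le O(p/\ell)+\mu/2.$$

Thus $\gamma_p\le\mu+e=O(p/\ell)$. ∎

### 2.4 Proof of Theorem 1

Let $p$ be the least even integer with $p\ge\min\{\ln N,\ln(m/\epsilon)\}$, and put $p'=\max\{p,\ln(1/\epsilon)\}$. Impose (3) on $A_0(x),\Theta\sigma A_1(x),\dots,\Theta\sigma A_k(x)$, where $\Theta$ is a sufficiently large integer of order $(p/\ell)\sqrt{p'/p}$.

*Safety.* Under (2), $\mathrm{Prob}\{|\xi_i|>s\}\le O(1)\,\mathrm{Prob}\{2|g_i|>s\}$. Symmetrization and the comparison principle [13, Lemmas 6.3 and 4.6] therefore give

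$$\Big\|\sum_i\xi_iC_i\Big\|_{(p')}\le O(1)\Big\|\sum_ig_iC_i\Big\|_{(p')}$$

for all matrices $C_i$. By Proposition 1 and hypercontractivity, the perturbation in (1), normalized by $A_0(x)$, has $\|\cdot\|_{(p')}\le1/e$. Markov's inequality gives (1).

*Tightness.* Let $x\in\mathcal X[\kappa\sigma,\epsilon]$. By symmetry, $-A_0(x)\preceq\kappa\sigma\sum_ig_iA_i(x)\preceq A_0(x)$ with probability at least $1/2$. So $A_0(x)\succeq0$, the kernel condition holds, and the normalized perturbation $X$ has median norm at most 1.

For every unit $\psi$ we have $\mathrm{Prob}\{\psi^TX\psi<-1\}\le\epsilon$, whence $v_*=O(1/\sqrt{\ln(1/\epsilon)})$. Concentration gives $\|X\|_{(p)}=O(\sqrt{p'/\ln(1/\epsilon)})$. By Proposition 1, $x$ belongs to the approximation for some

$$\kappa=O(1)\,\Theta\sqrt{p'/\ln(1/\epsilon)}=O(p/\ell)\,\kappa_*.$$

In view of (4), $\ell=p$ proves (ii). For (i), let $\ell$ be the smaller of $p$ and the least even integer above $\ln N/(\ln\ln N)^{33}$.

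*Lower bound.* Take $x\in\mathbf R^m$, $A_0(x)=\mathrm{Diag}(x)$, $A_i(x)=x_ie_ie_i^T$ for $i\le m$, and $A_i=0$ for $i>m$. Let $1/\sigma=\kappa\sqrt{2\ln(1/\epsilon)}$. All the basis vectors $e_i$ lie in $\mathcal X[\kappa\sigma,\epsilon]$, so a $\kappa$-tight approximation contains their average. Safety at that point requires

$$\mathrm{Prob}\{g>1/\sigma\}\le-\ln(1-\epsilon)/m\le1.2\,\epsilon/m.$$

Hence $\kappa\ge c\sqrt{\ln(m/\epsilon)/\ln(1/\epsilon)}$. ∎

## 3 The techniques

It remains to prove Lemmas 1 and 2 and Theorem 2. We use Hölder's inequality for Schatten norms and the following case of the Riesz–Thorin theorem [17].

**(RT)** *Let $\Psi(Z)=\sum_i\delta_iC_iZC_i$, with real $\delta_i$ and real symmetric $C_i$. Suppose $\Psi$ has norm at most $b$ for the spectral norm, where $b\ge1$, and $\|\sum_i\delta_iC_i\otimes C_i\|\le\varepsilon$. Then $\Psi$ has norm at most $b\varepsilon^{2/r}$ for the Schatten $r$-norm, $r\ge2$.*

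Indeed, the second hypothesis bounds $\Psi$ for the Frobenius norm. The same argument applies with $C_i\otimes I$ in place of $C_i$, on any Hilbert space.

### 3.1 From compressions to the spectral norm

Given $\rho\succ0$ and $\Gamma>1$, let $\Pi_j$ be the spectral projector of $\rho$ for $(\Gamma^{-j-1},\Gamma^{-j}]$, $j\in\mathbf Z$. Every symmetric $Y$ splits as

$$Y=Y^{(1)}+Y^{(2)}+Y^{(3)}+Y^\circ+(Y^\circ)^T.$$

Here $Y^{(1)}$ and $Y^{(2)}$ are the sums of $(\Pi_j+\Pi_{j+1})Y(\Pi_j+\Pi_{j+1})$ over even and odd $j$, respectively, and

$$Y^{(3)}=-\sum_j\Pi_jY\Pi_j,\qquad Y^\circ=\sum_{j'\ge j+2}\Pi_jY\Pi_{j'}.$$

Up to sign, each map $Y\mapsto Y^{(i)}$ is an average of orthogonal conjugations, so it increases neither $\|\cdot\|$ nor $v$. On each diagonal block, the eigenvalues of $\rho$ differ by a factor at most $\Gamma^2$. Therefore, for even $q$,

$$\mathbf E\,\mathrm{Tr}\,\rho\,(Y^{(i)})^q\le\Gamma^2[Y]_q^q\,\mathrm{Tr}\,\rho. \tag{6}$$

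*Proof of Lemma 2.* For $\rho\succ0$, the minimum of $\mathrm{Tr}\,\rho D$ over $D\succeq0$, $D\succeq Z$ equals $\mathrm{Tr}(\rho^{1/2}Z\rho^{1/2})_+$. By the minimax theorem, it suffices to prove

$$\mathbf E\,\mathrm{Tr}\big(\rho^{1/2}(Y-3I)\rho^{1/2}\big)_+\le(3+2M)2^{-q/5}\,\mathrm{Tr}\,\rho.$$

Singular $\rho$ are handled by adding a small multiple of $I$, and the minimum of $\|\mathbf ED\|$ is attained by compactness.

Take $\Gamma=2^{2q/5}$ and use the subadditivity of $\mathrm{Tr}(\cdot)_+$. Since $Y^{(i)}-I\preceq(Y^{(i)})^q$, each of these three terms contributes at most $2^{-q/5}\mathrm{Tr}\,\rho$, by (6).

For the other two, put $\omega_j=\mathrm{Tr}\,\rho\Pi_j$. Then $\mathbf E\|\Pi_jY\|_F\le M\sqrt{\Gamma^{j+1}\omega_j}$. The expected trace norm of $\rho^{1/2}Y^\circ\rho^{1/2}$ is thus at most

$$\sum_j\sqrt{\omega_j}\;\mathbf E\|\Pi_jY\|_F\;\Gamma^{-(j+2)/2}\le M\Gamma^{-1/2}\,\mathrm{Tr}\,\rho.\qquad∎$$

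*Proof of Lemma 1.* Normalize $v(X)+[X]_\ell=1$. If $p>\ell^2$, the Khintchine inequality suffices, so assume $p\le\ell^2$. One-dimensional compressions give $v_*=O(\ell^{-1/2})$. By concentration, it is enough to show that $\mu=\mathbf E\|X\|$ is $O(p/\ell)$.

Let $\psi=\psi(X)$ be a unit vector with $|\psi^TX\psi|=\|X\|$. Put

$$\rho_0=\mathbf E\psi\psi^T,\qquad\Phi(Z)=\mathbf EXZX,\qquad\rho=\sum_{i\ge0}2^{-i}\Phi^i\big(\rho_0+I/\mathrm{Tr}\,I\big).$$

Then $\rho\succ\rho_0$, $\mathrm{Tr}\,\rho\le4$ and $\Phi(\rho)\preceq2\rho$. Split $X$ using this $\rho$ and $\Gamma=e^\ell$.

*Off-diagonal part.* For $U_s=\sum_j\Pi_jX\Pi_{j+s}$ we have

$$\mathbf EU_s^TU_s=\sum_j\Pi_{j+s}\Phi(\Pi_j)\Pi_{j+s}\preceq2\Gamma^{1-s}I,$$

because $\Pi_j\preceq\Gamma^{j+1}\rho$. Summing over $s\ge2$ gives $\|\mathbf E(X^\circ)^TX^\circ\|^{1/2}\le3\Gamma^{-1/2}$.

Let $W=(X^\circ+(X^\circ)^T)/5$. Then $v(W)\le4/5$. Cauchy–Schwarz, applied to $X^\circ\otimes W=(I\otimes W)(X^\circ\otimes I)$, gives $\|\mathbf EW\otimes W\|\le e^{-\ell/2}$. Write $W=\sum_ig_iW_i$. Gaussian integration by parts and (RT) give

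$$|W|_p^p=\sum_{d=1}^{p-1}\sum_i\mathbf E\,\tau\big(W_iW^{d-1}W_iW^{p-1-d}\big)\le\sum_{d=1}^{p-1}e^{-\ell\min\{d,p-d\}/p}\,|W|_p^{p-2}.$$

For $d\le p/2$ we used the Hölder exponents $p/d$ and $p/(p-d)$; the other terms are symmetric. Hence $\mathbf E\|W\|\le e\sqrt{2p/\ell}$.

*Block-diagonal parts.* Write $X=r^{-1/2}\sum_{j\le r}X_j$ with independent copies $X_j$, where $r=\lceil12p/\ell\rceil^2$. Put $b=e^4r^{1/\ell}$, which is $O(1)$ because $p\le\ell^2$.

Fix $i\in\{1,2,3\}$. Let $Q_j$ project on the eigenvalues of $X_j^{(i)}$ of modulus above $b$. By (6), $\mathrm{Tr}\,\rho_0\mathbf EQ_j\le4e^{-2\ell}/r$.

Independent random symmetric matrices $H_j$ satisfy $\mathbf E\,\mathrm{Tr}\exp\sum_j(H_j-\ln\mathbf Ee^{H_j})\le\mathrm{Tr}\,I$, by iteration of [19, Corollary 3.3]. Take $H_j=\ell Q_j$, for which $\ln\mathbf Ee^{H_j}\preceq e^\ell\mathbf EQ_j$. Jensen's inequality gives

$$\ell\sum_j\mathbf E\,\psi^TQ_j\psi\le p+re^\ell\,\mathrm{Tr}\,\rho_0\mathbf EQ_1\le2p.$$

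Moreover,

$$|\psi^TX_j^{(i)}\psi|\le b+\mu\,\psi^TQ_j\psi+(\|X_j\|-\mu)_+,$$

and the last term has mean at most $v_*\le1$. Adding all the parts, we obtain

$$\mu\le5e\sqrt{2p/\ell}+3\sqrt r\,(b+1)+\frac{6p\mu}{\ell\sqrt r}\le O(p/\ell)+\mu/2.\qquad∎$$

### 3.2 Sampling matrix-valued functions

We need a sampler whose seed length is linear in the logarithm of the matrix order. The sampler of [22] uses fewer samples than ours, but its seed has an extra logarithmic factor, which would destroy polynomiality. We follow the sample-and-hash idea of Nisan and Zuckerman [16]. Step 1 below is an operator analogue of the sampling theorem of König and Renner [12].

**Lemma 3.** *Let $H\ge256$, and let $a\le H$ and $r\ge\log_2H$ be powers of 2. There is an explicit map from bit strings $z$ to lists $\mathcal S(z)$ in $\{0,1\}^a$ with the following properties. The length of $z$ is $O(H)$ and depends only on $H$. The lists have a common length, a power of 2 not exceeding $2^{O(r\ln^2H)}$. For every $f$ from $\{0,1\}^a$ to symmetric matrices of order at most $2^H$ and norm at most 1,*

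$$\mathrm{Prob}_z\big\{\|\mathbf E_{y\in\mathcal S(z)}f(y)-\mathbf Ef\|>2^{-r}\big\}\le2^{-H}.$$

*Proof. Step 1: reading a key from $z$.* Let $b\ge2^{39}$ be a power of 2 and $\Sigma=\{0,1\}^{32b}$. Regard $z$ as a uniform $r\times n$ array over $\Sigma$, so it has $|z|=32brn$ bits. For $\mathbf i\in\{1,\dots,n\}^r$, let $z_{\mathbf i}=(z_{1,i_1},\dots,z_{r,i_r})$.

Let $F$ be a matrix function on $\Sigma^r$, of order at most $2^H$, with $0\preceq F\preceq I$ and $\mathbf EF\preceq2^{-8br}I$. We claim that

$$\mathrm{Prob}_z\big\{\|\mathbf E_{\mathbf i}F(z_{\mathbf i})\|>2^{-3r}\big\}\le2^{H-2^{-44}|z|}. \tag{7}$$

Let $F_j$ be the average of $F$ over its last $r-j$ arguments, and put $M_j=\mathbf E_{\mathbf i}F_j(z_{\mathbf i})^{1/b}$. Then $M_0\preceq2^{-8r}I$ and $M_r\succeq\mathbf E_{\mathbf i}F(z_{\mathbf i})$.

The function $s^{1/b}$ is operator monotone and operator concave [5], and $F_j\preceq|\Sigma|F_{j-1}$. So $C=(2^bF_{j-1}+F_j)^{1/b}-2F_{j-1}^{1/b}$ satisfies

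$$F_j^{1/b}\preceq2F_{j-1}^{1/b}+C,\qquad0\preceq C\preceq2^{33}F_{j-1}^{1/b},\qquad\mathbf E_jC\preceq2^{1-b}F_{j-1}^{1/b},$$

where $\mathbf E_j$ averages over the $j$-th argument. Condition on the first $j-1$ rows of $z$ and average over $\mathbf i$. We get

$$M_j\preceq M_{j-1}^{1/2}\big(2I+2^{33}\bar C\big)M_{j-1}^{1/2},\qquad\bar C=\frac1n\sum_{i=1}^nC_i,$$

where $C_i$ depends only on $z_{j,i}$, $0\preceq C_i\preceq I$ and $\mathbf EC_i\preceq2^{-b}I$.

Apply a product of the $C_i$ to a fixed vector. The first occurrence of each index multiplies the expected squared length by at most $2^{-b}$, and later occurrences do not increase it. A uniform word of length $s$ has at most $2^{-32}n$ distinct indices with probability at most $2^{n-32s}$. Hence

$$\|\mathbf E\bar C^s\|\le2^{n-32s}+2^{-2^{-33}bn}.$$

For $u=2^{-39}bn\ge n$, the binomial formula gives

$$\|\mathbf E(2I+2^{33}\bar C)^u\|\le2^n4^u+2^{34u-64u}\le9^u.$$

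The Lieb–Thirring inequality $\mathrm{Tr}(M^{1/2}ZM^{1/2})^u\le\mathrm{Tr}\,M^uZ^u$, valid for $M,Z\succeq0$ [5], now gives $\mathbf E\,\mathrm{Tr}M_j^u\le9^u\,\mathbf E\,\mathrm{Tr}M_{j-1}^u$. Thus $\mathbf E\,\mathrm{Tr}M_r^u\le2^{H-4ru}$, and Markov's inequality proves (7).

*Step 2: halving the domain.* Let $|z|$ be the least power of 2 that is at least $2^{47}H$. If $a<2^{43}r$, list the whole domain.

Otherwise identify $\{0,1\}^a$ with a finite field. For a key $x=(x',x'')$ of $2a$ bits, put $\phi_x(s)=x's+x''$ for $s\in\{0,1\}^{a/2}\subset\{0,1\}^a$. By pairwise independence, $\Delta(x)=\mathbf E_sf(\phi_x(s))-\mathbf Ef$ satisfies $\mathbf E_x\Delta(x)^2\preceq2^{-a/2}I$.

Apply (7) with $F=\Delta^2/4$ and $b=a/(16r)$. Except with probability $2^{-7H}$,

$$\|\mathbf E_{\mathbf i}\Delta(z_{\mathbf i})\|\le2^{1-3r/2}.$$

Define $\mathcal S(z)$ as the list of all $\phi_{z_{\mathbf i}}(s)$, where $s$ runs over the list built recursively for $a/2$ from the same $z$.

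The functions met in the recursion are compositions of $f$ with maps $\phi_x$. Their keys have total length below $4a$, so there are at most $2^{5H}$ possible functions. A union bound covers all of them, whichever keys $z$ selects.

There are at most $\log_2H\le r$ levels, so the total error is at most $2r\,2^{-3r/2}\le2^{-r}$. Each level multiplies the length of the list by $n^r=2^{O(r\ln H)}$. ∎

### 3.3 Thinning a Gaussian series

Fix the matrices $B_y$ of Theorem 2 and an even $q\le P$. Let $\lambda$ be the power of 2 in $[\log_2P,2\log_2P)$. For a nonnegative measure $\nu$ and a signed measure $\Delta$ on $G$, put

$$X_\nu=\sum_y\sqrt{\nu(y)}\,g_yB_y,\qquad\|\Delta\|_\otimes=\Big\|\sum_y\Delta(y)B_y\otimes B_y\Big\|.$$

We want to replace $\nu$ by a sparse measure while preserving $|X_\nu|_q$. In Wick's expansion of this moment, a bound on $\|\Delta\|_\otimes$ controls pairs of distant factors, and limited independence controls pairs of nearby factors. To separate the two, we add noise that changes from one factor to the next.

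Fix an integer $w\ge\lambda^{23}$, and put $h=\lambda^8q/w$, $\varrho=e^{-1/h}$ and

$$c(d)=\frac{\varrho^d+\varrho^{q-d}}{1+\varrho^q}.$$

On $[0,q/2]$, the function $c$ decreases and satisfies $1-d/h\le c(d)\le2e^{-d/h}$.

Place $t=1,\dots,q$ on a circle. Let $g_y(t)$ be independent centered Gaussian processes with covariance $c(|t-t'|)$, also independent of the $g_y$. For a "slow" measure $\alpha$ and a "fast" measure $\beta$, define

$$X_t=\sum_y\big(\sqrt{\alpha(y)}\,g_y+\sqrt{\beta(y)}\,g_y(t)\big)B_y,\qquad Z(\alpha,\beta)=\mathbf E\,\tau(X_1\cdots X_q).$$

We use two representations of $Z$.

**Diagrams.** By Wick's formula, $Z$ is a sum over pairings of the $q$ places by chords. A chord of cyclic length $d$ carries the measure $\alpha+c(d)\beta$: it puts the same $B_y$ at both its ends, and the label $y$ is summed against that measure. The modulus of a diagram is at most the product of the total variations of its measures.

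**Transfer operator.** Let $K$ be the Ornstein–Uhlenbeck operator on Gaussian $L_2(\mathbf R^G)$ with eigenvalues $\varrho^j$, rescaled so that $\mathrm{Tr}K^q=1$. A cyclic product of $q$ of its Mehler kernels is, in each coordinate, the Gaussian density with covariance $(\varrho^d+\varrho^{q-d})/(1-\varrho^q)$.

Let $x_y$ be multiplication by the $y$-th coordinate times $\sqrt{(1-\varrho^q)/(1+\varrho^q)}$. It follows that

$$Z=\mathbf E(\tau\otimes\mathrm{Tr})\,\mathcal T^q,\qquad\mathcal T=X_\alpha\otimes K+\sum_y\sqrt{\beta(y)}\,B_y\otimes K^{1/2}x_yK^{1/2}.$$

(Operator models of Gaussian series are also used in [3].) The operator $\mathcal T$ is self-adjoint and of trace class, and $L=Z^{1/q}$ is its $q$-norm. The triangle and Hölder inequalities give

$$|L(\alpha,\beta)-|X_\alpha|_q|\le L(0,\beta)\le|X_\beta|_q. \tag{8}$$

Replacing a factor $X_t$ by $B_y$ replaces one factor $\mathcal T$ by $\tilde B_y=B_y\otimes K$, whose $q$-norm is at most 1.

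Finally, put $\Lambda=(Z+P^{-2q})^{1/q}$. Then $L^{q-j}\le P^{2j}\Lambda^q$ for $0\le j\le q$.

**Lemma 4 (exchange).** *Let $\alpha,\beta_0,\beta_1$ be nonnegative measures of mass at most 1, with $\|\beta_1-\beta_0\|_\otimes\le2^{-w}$. Then*

$$|\ln\Lambda(\alpha+\beta_0,\beta_1)-\ln\Lambda(\alpha+\beta_1,\beta_0)|=O(\lambda^{-6}).$$

*Proof.* Put $\Delta=\beta_1-\beta_0$ and $\beta_s=\beta_0+s\Delta$. Along the path $Z(s)=Z(\alpha+\beta_s,\beta_{1-s})$, differentiation of the diagrams gives

$$Z'(s)=\frac q2\sum_{d=1}^{q-1}(1-c(d))F_\Delta(d),$$

where

$$F_\nu(d)=\sum_y\nu(y)\,\mathbf E(\tau\otimes\mathrm{Tr})\big(\tilde B_y\mathcal T^{d-1}\tilde B_y\mathcal T^{q-1-d}\big).$$

The summands are symmetric under $d\mapsto q-d$. Let $d_0=4\lambda q/w$.

*Long chords.* For $d_0<d\le q/2$, apply (RT) with $r=q/d$ to $(I\otimes K)\mathcal T^{d-1}$. Hölder's inequality then gives

$$|F_\Delta(d)|\le2\cdot2^{-2wd/q}L^{q-2}\le2P^{-4}\Lambda^q. \tag{9}$$

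*Short chords.* For $\nu\ge0$, put $\bar F_\nu=\sum_{d=1}^{q-1}F_\nu(d)$. In an eigenbasis of $\mathcal T$, the sequence $F_\nu(d)$ is a nonnegative mixture of sequences $t_1^{d-1}t_2^{q-1-d}$ with real $t_1,t_2$.

For each such sequence, the sum over any interval of indices has modulus at most twice the full sum. Indeed, up to reversal and a nonnegative factor, the sequence is $1,r,\dots,r^{q-2}$ with $|r|\le1$. The claim is clear for $r\ge0$. For $r<0$, interval sums have modulus at most 1, and the full sum is at least $1/2$.

Thus $\bar F_\nu\ge0$, and summation by parts gives

$$\Big|\sum_{d\le d_0}(1-c(d))F_\nu(d)\Big|\le2(d_0/h)\bar F_\nu=8\lambda^{-7}\bar F_\nu.$$

Gaussian integration by parts in the slow variables gives

$$\bar F_{\alpha+\beta_s}=\mathbf E(\tau\otimes\mathrm{Tr})\big((X_{\alpha+\beta_s}\otimes K)\,\mathcal T^{q-1}\big)\le L^q.$$

The last step holds because the slow part of $\mathcal T$ has $q$-norm at most $L$, by the symmetry $g\mapsto-g$.

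Also $\bar F_{\beta_i}\le qL^{q-2}\le P^5\Lambda^q$. Therefore

$$\bar F_{\beta_1}\le\min\{1/s,P^5\}\Lambda^q,\qquad\bar F_{\beta_0}\le\min\{1/(1-s),P^5\}\Lambda^q.$$

Each minimum has integral $O(\lambda)$ over $[0,1]$. Integrating $|Z'(s)|/(q\Lambda^q)$ gives $O(\lambda^{-6}+P^{-3})$. ∎

The next proof isolates a short segment of a long product and bounds its second moment, an idea of Forbes and Kelley [9].

**Lemma 5 (sampling the fast measure).** *Let $\alpha$ and $\beta_b$, $b\in\mathcal B$, be fixed nonnegative measures of mass at most 1, with $|\mathcal B|\le2^{\lambda^4w}$. Let $\beta$ be the mean of all the $\beta_b$. Let $\hat\beta$ be their mean over $2^w$ uniform, $J$-wise independent indices, where $J=\lceil\lambda^{23}q/w\rceil$. With probability at least $1-e^{-\lambda^2q}$,*

$$|\ln\Lambda(\alpha,\hat\beta)-\ln\Lambda(\alpha,\beta)|=O(\lambda^{-6}).$$

*Proof.* Put $\Delta=\hat\beta-\beta$ and expand $Z(\alpha,\beta+\Delta)$. Each chord is either *marked* and carries $c(d)\Delta$, or is unmarked and carries $\alpha+c(d)\beta$.

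*Few marked chords.* Fix $j$ marked chords and sum over all pairings of the other places. By the transfer representation and Hölder's inequality, the result has modulus at most $2^jL(\alpha,\beta)^{q-2j}$. There are at most $q^{2j}$ choices of the marked chords. So $P^{-2q}$ and the terms with $j\le q\lambda^{-7}$ together contribute at most

$$\Lambda(\alpha,\beta)^q\sum_{j\le q\lambda^{-7}}(2P^6)^j\le e^{O(q\lambda^{-6})}\Lambda(\alpha,\beta)^q.$$

Let $\mathcal E$ be the sum of the moduli of all diagrams with more than $q\lambda^{-7}$ marked chords. We have shown that

$$\Lambda(\alpha,\hat\beta)^q\le e^{O(q\lambda^{-6})}\Lambda(\alpha,\beta)^q+\mathcal E.$$

The same inequality holds with $\beta$ and $\hat\beta$ interchanged and with $2^q\mathcal E$ in place of $\mathcal E$. To see this, expand $Z(\alpha,\hat\beta-\Delta)$. In the terms with many marked chords, substitute $\hat\beta=\beta+\Delta$ again, which can only add marks.

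It therefore suffices to have $2^q\mathcal E\le\lambda^{-6}P^{-2q}$ with the stated probability. There are $e^{O(\lambda q)}$ diagrams. By Markov's inequality, we need only show that each diagram in $\mathcal E$ has expected modulus at most $e^{O(\lambda q)-\lambda^3q}$.

*Many marked chords.* Write such a diagram as $V\prod c(d)$, with the product taken over the marked chords. Then $|V|\le2^q$. If the marked chords have total length at least $\lambda^3qh$, the bound $c(d)\le2e^{-d/h}$ finishes the proof.

Otherwise consider the $q$ arcs of $J\le q$ consecutive places. For an arc, let $j_2$ and $j_1$ count the marked chords with two ends and exactly one end in it. A chord of length $d$ is counted in $j_2$ for at least $J-d$ arcs, and in $j_1$ for at most $2d$ arcs. By averaging, some arc satisfies

$$j_2-\lambda^4j_1\ge\lambda^{-7}J-3\lambda^7h\ge\lambda^{15}q/w. \tag{10}$$

On each of the $j_1$ crossing chords, write $\Delta=\sum_b\delta_b\beta_b$ with $\sum_b|\delta_b|\le2$. There are $|\mathcal B|^{j_1}$ choices of these indices $b$. For each choice, the labels of the crossing and unmarked chords are summed against nonnegative measures that do not depend on the sample.

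With these labels fixed, what remains is $\tau(WW')$. Here $W$ is the product along the arc, with its $j_2$ marked chords summed against $\Delta$. The matrix $W'$ is the corresponding product outside the arc, and $\|W'\|\le2^q$. By Cauchy–Schwarz, and bounding the maximum over choices by the sum,

$$\mathbf EV^2\le e^{O(q)}|\mathcal B|^{j_1}\max_{\text{labels}}\mathbf E\,\tau(WW^T).$$

Now $\tau(WW^T)$ is a multilinear form in $2j_2\le J$ copies of $\Delta$, with coefficients bounded by 1. The measure $\Delta$ is the mean of $2^w$ centered, $J$-wise independent measures of total variation at most 2. In the expansion, every term in which some sample occurs exactly once has mean zero. At most $2^{wj_2}j_2^{2j_2}$ terms remain, so

$$\mathbf E\,\tau(WW^T)\le(q^22^{-w})^{j_2}.$$

By (10), $\mathbf EV^2\le e^{O(\lambda q)}2^{-\lambda^{15}q}$, which is enough. ∎

### 3.4 Proof of Theorem 2

We shrink the support in stages while increasing the independence, as in the scalar constructions of [7, 11].

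*Samplers.* Let $T$ be the least integer with $2^{T-1}\ge\bar q$, so that $2\le T\le\lambda+1$. Put $w_j=2^{T-j}\lambda^{23}$ for $j\le T$.

Apply Lemma 3 with $H=3P+\lambda^2\bar q$ and $r=w_j$, using the same $z$ for every $j$. This gives lists $\mathcal S_j$ of length at most $2^{\lambda^3w_j}$, which we identify with their uniform measures.

Regard $G$ as a group under addition modulo 2, and let $U$ be its uniform measure. Take a union bound over $j$ and over the functions $f(y)=B_{y+y_0}\otimes B_{y+y_0}$. Except with probability $2^{-\lambda^2\bar q}$,

$$\|\nu-U\|_\otimes\le2^{-w_j}\quad\text{for every }j\text{ and every mixture }\nu\text{ of translates of }\mathcal S_j. \tag{11}$$

*Construction.* Put $\pi_j=\mathcal S_j*\dots*\mathcal S_T$, $\nu_1=\pi_1$ and $R=\lambda^4$. Inductively, $\nu_j$ is the mean of a list of at most $R2^{w_j}$ translates of $\pi_j$.

Let $w=w_{j+1}$. Then $\nu_j$ is also the mean of a list $\mathcal B$ of at most $2^{\lambda^4w}$ translates of $\pi_{j+1}$. Draw $R$ independent samples from $\mathcal B$, each consisting of $2^w$ uniform, $\lceil\lambda^{23}\bar q/w\rceil$-wise independent elements. Let $\hat\beta_i$ be $1/R$ times the mean of the $i$-th sample, and put

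$$\nu_{j+1}=\hat\beta_1+\dots+\hat\beta_R.$$

All the list lengths are powers of 2. So each sample can be obtained by evaluating a random polynomial over a finite field, using $O(\lambda^{27}\bar q)$ bits.

*One stage.* Assume (11), and put

$$\beta=\nu_j/R,\qquad\alpha_i=\hat\beta_1+\dots+\hat\beta_i+(R-i)\beta.$$

Conditionally on the earlier choices, Lemma 5 takes us from $(\alpha_{i-1},\beta)$ to $(\alpha_{i-1},\hat\beta_i)$. By (11), $\|\hat\beta_i-\beta\|_\otimes\le2^{-w}$, so Lemma 4 takes us on to $(\alpha_i,\beta)$.

After $R$ steps we have passed from $(\nu_j,\beta)$ to $(\nu_{j+1},\beta)$, and $\ln\Lambda$ has changed by $O(\lambda^{-2})$. By (8), adding or removing the fast measure $\beta$ changes $\Lambda$ by at most $\lambda^{-2}|X_{\nu_j}|_q$. Hence

$$\Lambda(\nu_{j+1},0)=(1+O(\lambda^{-2}))\,\Lambda(\nu_j,0).$$

The quantity $\Lambda(\nu,0)$ does not depend on $w$, so these estimates can be chained.

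*The start.* Differentiate $Z(\nu,0)$ along the segment from $U$ to $\nu_1$. The derivative is $\frac q2\sum_dF_{\nu_1-U}(d)$. Since $w_1>4\lambda q$, (9) applies to every chord. So $\ln\Lambda$ changes by $O(P^{-3})$.

Altogether, except with probability $TRe^{-\lambda^2q}+2^{-\lambda^2\bar q}\le e^{-\lambda^2q/2}$,

$$\Lambda(\nu_T,0)=(1+O(1/\lambda))\,\Lambda(U,0). \tag{12}$$

*Signs.* The measure $\nu_T$ is uniform on a list $y_1,\dots,y_n$. Repeating the list if necessary, we may assume that $n$ is a power of 4 with $2^{\lambda^{23}}\le n\le2^{\lambda^{27}}$.

In $n^{-1/2}\sum_ig_iB_{y_i}$, replace the $g_i$ one at a time by independent signs. The first three moments agree. By Jensen's inequality, the sum without the $i$-th term has no larger $q$-norm than the full sum. Expanding the $q$-th power therefore shows that one replacement changes $|\cdot|_q^q+P^{-2q}$ by a relative amount at most

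$$\sum_{j\ge4}(q^3P^4/n)^{j/2}=O(P^{14}/n^2).$$

The total relative change is $O(P^{14}/n)$, which is absorbed in (12). Moments up to order $\bar q$ are unchanged if we use symmetric, $\bar q$-wise independent signs $\varepsilon_i$. These cost $O(\lambda^{27}\bar q)$ bits.

Set $\zeta=n^{-1/2}\sum_i\varepsilon_ie_{y_i}$, and list its values for all settings of the random bits. There are $O(H+TR\lambda^{27}\bar q)=O(P+\lambda^{32}\bar q)$ bits, which gives the stated time. The list does not depend on the $B_y$ or on $q$.

Pairwise independence of the signs gives $v(Y)\le1$. For every $\nu_T$, the conditional value of $|Y|_q$ is at most $\sqrt q$, by counting pairings. The exceptional event for (12) thus contributes at most $\sqrt q\,e^{-\lambda^2/2}\le P^{-2}$ to $|Y|_q$. Averaging over $\nu_T$ and using (12) proves Theorem 2. ∎
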